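\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\CL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{The Hardness of Genetic Diversity: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Will natural selection keep several alleles of a gene in a population, or only one? Mehta, Panageas, Piliouras and Yazdanbod proved that this is NP-hard to predict in the classical deterministic model of a single diploid locus. They also proved that it is NP-hard to decide whether a stable polymorphism exists, under each of five notions of stability. We give a short, elementary proof of these results. One positive fitness matrix, with exactly one dominating diagonal entry, handles all the variants, including the survival of a specified allele. The matrix is a clique gadget known from work on evolutionarily stable strategies. When the graph has no large clique, a one-line inequality shows that a single allele takes over every population that contains it. This replaces the convergence theorem, the center-stable manifold theorem and the characterizations of stability used in the original hardness proof.
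\end{abstract}

\section{Introduction}

For a gene with two alleles $a$ and $b$, the fate of diversity can be read off from three fitness values. If the heterozygote $ab$ is fitter than both homozygotes, the two alleles coexist. If $aa$ is fitter than $ab$, and $ab$ is fitter than $bb$, then $a$ eliminates $b$. It is natural to hope for a comparable test when there are many alleles.

Mehta, Panageas, Piliouras and Yazdanbod~\cite{MPPY} showed that no efficient test exists unless $\mathrm{P}=\mathrm{NP}$. In their setting the fitness values form a symmetric matrix, which can also be viewed as a coordination game, and the allele frequencies follow the discrete replicator dynamics. It is then NP-hard to decide whether a random initial population converges with positive probability to a mixed equilibrium, that is, one with at least two alleles. The same holds for the existence of a stable mixed equilibrium, whether stability is defined through trajectories, through eigenvalues, or through the game.

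The demanding part of such a theorem is to show that diversity dies on the negative instances of a reduction, because this is a statement about almost every trajectory of a nonlinear system. In~\cite{MPPY} it is deduced from a general theory of the possible limits. We show that, with a suitable reduction, it is just the two-allele calculation mentioned above.

We obtain a self-contained proof of the hardness and completeness theorems of~\cite{MPPY}, namely Theorems 6.6--6.8 and the subset variant in Appendix C.2, in the numbering of the arXiv version. Their separate result on random fitness matrices is not considered here.

\section{Technical Overview}

\begin{theorem}[Informal; Mehta et al.~\cite{MPPY}]
For a positive symmetric matrix, it is NP-hard to decide whether there is a mixed fixed point that is stable, asymptotically stable, linearly stable, Nash stable, or strict Nash stable. The last three of these five problems are NP-complete. It is also NP-hard to decide whether diversity, or a given allele, survives with positive probability from a uniformly random start.
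\end{theorem}

The original proof reduces from $k$-Clique. It uses two alleles per vertex, a large penalty and a small perturbation, and it extracts a clique from the heavy coordinates of a Nash stable point. A second construction treats matrices with one dominating diagonal entry. General inclusions between the notions of stability then transfer hardness from the game to the dynamics. These rely on characterizations of stable points from~\cite{Lyubich}, on the theorems of Losert and Akin that the update map is a diffeomorphism and that its trajectories converge~\cite{LA}, and on the center-stable manifold theorem together with a covering argument.

We also start from $k$-Clique, with one allele per vertex and one extra allele, numbered $0$. A pair of vertex alleles has fitness $3$ if the vertices are adjacent, $2$ if they are equal, and $1$ otherwise. The best mean fitness that the vertex alleles can achieve by themselves is $3-1/\omega$, where $\omega$ is the clique number. Allele $0$ has fitness $3$ with itself, and fitness $\theta=3-1/(k-\frac12)$ with any other allele. Lump all vertex alleles into a single allele $*$. The three genotypes then have the following fitness.
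\[
\begin{array}{c|ccc}
\text{genotype} & 00 & 0{*} & {*}{*}\\ \hline
\text{fitness} & 3 & \theta & \text{at most } 3-1/\omega
\end{array}
\]
If $\omega<k$, these values decrease from left to right, whatever the composition of $*$. The odds against allele $0$ therefore shrink geometrically, and we never have to understand how the vertex alleles compete with each other. This excludes mixed points for all notions of stability at once. If $\omega\ge k$, allele $0$ cannot invade the uniform distribution on a maximum clique, and we can write down all the eigenvalues at that point.

Apart from the NP-hardness of $k$-Clique, the hardness proof uses only the textbook fact that a fixed point attracts when all its eigenvalues have modulus less than one.

\section{Related Work}

The theorems proved here are due to Mehta et al.~\cite{MPPY}. We use their definitions, their device of a universal vertex for the problem about a given allele, and their symmetrization of the Jacobian for membership in NP.

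The ingredients of the gadget are also known. Motzkin and Straus~\cite{MS} expressed the clique number through a quadratic program over the simplex. Bomze~\cite{Bomze} added $\frac12 I$ to the adjacency matrix, so that maximal cliques become strict local maxima, and hence attractors of the replicator dynamics. Our vertex block is an affine rescaling of his matrix. Lemma~\ref{lem.ms} is his form of the Motzkin--Straus bound, which we reprove by the usual shifting of mass.

Etessami and Lochbihler~\cite{EL} proved hardness results for evolutionarily stable strategies by comparing the Motzkin--Straus value with the payoff of a threshold strategy. Nisan~\cite{Nisan} simplified their reduction. The shape of our matrix, a clique block bordered by one threshold strategy, comes from his note. Building on these two papers, Avramopoulos~\cite{Avr} studied the hardness of recognizing whether a given point is asymptotically stable for the continuous-time dynamics. Ahmadi and Zhang~\cite{AZ} used a half-integer threshold, as we do, to construct quadratic programs whose negative instances have a unique local minimizer. A default equilibrium that is unique on negative instances is also familiar from reductions for general games~\cite{GZ,CS}.

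The reductions in the last paragraph address equilibria and local optimality, rather than the fate of a random initial population. Our contribution is the observation that this type of gadget also settles that question, through inequality~\eqref{eq.odds} below, and so gives all the hardness theorems above without the general theory.

\section{Preliminaries}

\noindent\textbf{Notation.} Vectors are indexed by a finite set of alleles, and $\Delta$ is the simplex of probability vectors on that set. We write $\Delta_n$ when the set is $[n]=\{1,\dots,n\}$. The support of $\xx$ is $SP(\xx)$, and $\xx$ is \emph{mixed} if $|SP(\xx)|\ge2$. The unit vectors are $\ee_i$ and the all-ones vector is $\ones$. For a set $S$ of alleles, put
\[
H=\Big\{\zz:\sum_i z_i=0\Big\},\qquad H_S=\{\zz\in H: z_i=0\text{ for all } i\notin S\}.
\]
Input matrices have rational entries.

\subsection{Evolutionary dynamics}

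A \emph{fitness matrix} is a symmetric matrix $A$ with positive entries. A diagonal entry $A_{ii}$ is \emph{dominating} if $A_{ii}>A_{ij}$ for all $j\ne i$. One generation of selection is the map $f:\Delta\to\Delta$ given by
\begin{equation}\label{eq.f}
f_i(\xx)=x_i\,\frac{(A\xx)_i}{\pi(\xx)},\qquad \pi(\xx)=\xx^TA\xx .
\end{equation}
Thus $\rr$ is a fixed point exactly when $(A\rr)_i=\pi(\rr)$ for all $i\in SP(\rr)$.

The initial population may be drawn from any distribution on $\Delta$ that gives probability zero to the boundary and positive probability to every nonempty relatively open set. The uniform distribution qualifies, and so do normalized i.i.d.\ uniform coordinates. Let $\CL$ be the set of fixed points $\rr$ such that the trajectory converges to $\rr$ with positive probability. We say that \emph{diversity survives} if $\CL$ contains a mixed point, and that \emph{allele $i$ survives} if $r_i>0$ for some $\rr\in\CL$.

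\subsection{Games and Nash stability}

A point $\xx\in\Delta$ is a symmetric Nash equilibrium (NE) of the game $(A,A)$ if $(A\xx)_i\le\pi(\xx)$ for all $i$. Equality must then hold on the support, so every NE is a fixed point. As in~\cite{MPPY}, the NE is \emph{strict} if the inequality is strict for all $i\notin SP(\xx)$.

\begin{definition}\label{def.ns}
A point $\xx$ with support $S$ is \textbf{Nash stable} if it is a NE and $\zz^TA\zz\le0$ for all $\zz\in H_S$. It is \textbf{strict Nash stable} if it is a strict NE and $\zz^TA\zz<0$ for all nonzero $\zz\in H_S$.
\end{definition}

This definition makes sense for every symmetric $A$. The matrix $T(A,\xx)$ used to state it in~\cite{MPPY} represents the form $\zz^TA\zz$ in the basis $\{\ee_i-\ee_j: i\in S\setminus\{j\}\}$ of $H_S$, for a fixed $j\in S$.

\subsection{Stability in dynamical systems}

The Jacobian $J^{\rr}:H\to H$ at a fixed point $\rr$ is the derivative of $f$ within the hyperplane $\sum_i x_i=1$. Eliminating one variable, as in~\cite{MPPY}, amounts to choosing a basis of $H$.

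\begin{definition}\label{def.dyn}
A fixed point $\rr$ is \textbf{stable} if, for each neighborhood $U$ of $\rr$ in $\Delta$, all trajectories that start close enough to $\rr$ stay in $U$. It is \textbf{asymptotically stable} if, in addition, all trajectories that start close enough to $\rr$ converge to it. It is \textbf{linearly stable} if all eigenvalues of $J^{\rr}$ have modulus at most $1$.
\end{definition}

\begin{fact}\label{fact.lin}
If all eigenvalues of $J^{\rr}$ have modulus less than $1$, then $\rr$ is asymptotically stable, and hence $\rr\in\CL$.
\end{fact}

Indeed, $J^{\rr}$ is then a strict contraction in some norm~\cite[Lemma 5.6.10]{HJ}, so $\|f(\xx)-\rr\|\le q\|\xx-\rr\|$ for some $q<1$ and all $\xx$ near $\rr$.

By the \emph{six properties} we mean the five notions in Definitions~\ref{def.ns} and~\ref{def.dyn}, together with membership in $\CL$.

\section{Stability and the Jacobian}\label{sec.jac}

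The only general information about~\eqref{eq.f} that we need for hardness is its derivative. Proofs for this section are in Appendix~\ref{app.jac}.

\begin{lemma}\label{lem.jac}
Let $\rr$ be a fixed point with support $S$. Then $J^{\rr}$ maps $H_S$ into itself, and
\[
(J^{\rr}\zz)_i=z_i+r_i\,\frac{(A\zz)_i}{\pi(\rr)}\qquad(\zz\in H_S,\ i\in S).
\]
The eigenvalues of $J^{\rr}$ are those of this restriction, together with the numbers $\lambda_i=(A\rr)_i/\pi(\rr)$ for $i\notin S$.
\end{lemma}

The next lemma is used only to pass from NP-hardness to NP-completeness.

\begin{lemma}\label{lem.np}
Given a symmetric matrix $A$ and a nonempty set $S$, one can decide in polynomial time whether there is a Nash stable point with support $S$. The same holds for strict Nash stable points and, if $A$ is a fitness matrix, for linearly stable fixed points.
\end{lemma}

\section{NP-Hardness Results}\label{sec.hard}

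The $k$-Clique problem asks, given a graph $G$ on $[n]$ and a positive integer $k$, whether $G$ has $k$ pairwise adjacent vertices. It is NP-complete~\cite{Karp}.

\medskip\noindent\textbf{Assumptions on $G$.} Adding a vertex adjacent to all others and increasing $k$ by one does not change the answer. So we assume that $k\ge2$ and that vertex $n$ is adjacent to every other vertex.

\subsection{Hardness for checking stability}

Let $\beta=3-\frac1{k-1}$ and $\theta=3-\frac{1}{k-1/2}$, so that
\[
2\le\beta<\theta<3-\tfrac1k .
\]
Define a fitness matrix on the alleles $0,1,\dots,n$ by
\begin{equation}\label{eq.red}
A=\begin{pmatrix}3&\theta\ones^T\\ \theta\ones&B\end{pmatrix},
\qquad
B_{ij}=\begin{cases}
3&\text{if $ij$ is an edge of $G$},\\
2&\text{if } i=j,\\
1&\text{otherwise}.
\end{cases}
\end{equation}
Since $2<\theta<3$, the only dominating diagonal entry is $A_{00}$. The three lemmas below concern this matrix, and they are proved in Appendix~\ref{app.hard}. The first turns a clique into a polymorphism.

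\begin{lemma}\label{lem.yes}
If $G$ has a clique of size $k$, then there is a mixed fixed point $\pp$ with $p_n>0$ that has all six properties.
\end{lemma}

For the converse we bound the mean fitness of the vertex alleles, and deduce that allele $0$ takes over.

\begin{lemma}\label{lem.ms}
If $G$ has no clique of size $k$, then $\yy^TB\yy\le\beta$ for all $\yy\in\Delta_n$.
\end{lemma}

\begin{lemma}\label{lem.no}
If $G$ has no clique of size $k$, then every trajectory that starts with $x_0>0$ converges to $\ee_0$, and no fixed point other than $\ee_0$ has any of the six properties.
\end{lemma}

Fix any one of the six properties. By Lemmas~\ref{lem.yes} and~\ref{lem.no}, the following statements are equivalent: $G$ has a clique of size $k$; some mixed fixed point has the property; some fixed point with $n$ in its support has the property. The matrix~\eqref{eq.red} is computable in polynomial time, so this proves the hardness claims in the next theorem. For membership in NP, guess the support and apply Lemma~\ref{lem.np}.

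\begin{theorem}\label{thm.stab}
For each of the six properties, the following problems are NP-hard.
\begin{enumerate}
\item[(i)] Given a fitness matrix $A$, decide whether some mixed fixed point has the property.
\item[(ii)] Given a fitness matrix $A$ and a set $R$ of alleles, decide whether some fixed point whose support contains $R$ has the property.
\end{enumerate}
Hardness holds even when $A$ has exactly one dominating diagonal entry, all its entries lie in $[1,3]$, and $|R|=1$. For linear stability, Nash stability and strict Nash stability, both problems are NP-complete. For the last two notions, they remain NP-complete for strategies of the game $(A,A)$ with $A$ an arbitrary symmetric matrix.
\end{theorem}

\subsection{Hardness for survival}

Take the property to be membership in $\CL$. Then problem (i) asks whether diversity survives, and problem (ii) with $|R|=1$ asks whether a given allele survives.

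\begin{theorem}\label{thm.main}
Given the fitness matrix of a single diploid locus, with a uniformly random initial population, it is NP-hard to decide whether diversity survives, and it is NP-hard to decide whether a given allele survives. Both statements hold even for positive matrices with exactly one dominating diagonal entry.
\end{theorem}

The precise definition of survival matters little here. On positive instances, an open set of initial populations converges to one mixed point containing allele $n$. On negative instances, every interior initial population converges to $\ee_0$.

\appendix

\section{Proofs for Section \ref{sec.jac}}\label{app.jac}

\subsection{Proof of Lemma \ref{lem.jac}}
\begin{proof}
Write $\pi=\pi(\rr)$. Differentiating~\eqref{eq.f} in a direction $\zz\in H$ gives
\[
(J^{\rr}\zz)_i=z_i\,\frac{(A\rr)_i}{\pi}+r_i\left(\frac{(A\zz)_i}{\pi}-\frac{2(A\rr)_i\;\zz^TA\rr}{\pi^2}\right).
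\]
For $i\notin S$ this equals $\lambda_iz_i$. So $H_S$ is invariant, and $J^{\rr}$ acts on $H/H_S$, whose coordinates are $(z_i)_{i\notin S}$, as the diagonal matrix with entries $\lambda_i$. For $i\in S$ we have $(A\rr)_i=\pi$. Hence $\zz^TA\rr=0$ for $\zz\in H_S$, which gives the stated formula.
\end{proof}

\subsection{Proof of Lemma \ref{lem.np}}
\begin{proof}
Whether $\zz^TA\zz$ is negative (semi)definite on $H_S$ depends only on $A$ and $S$, and Gaussian elimination decides it in polynomial time. A NE with support $S$ exists exactly when the linear system
\[
\sum_i x_i=1,\qquad x_i\ge\delta,\ \ (A\xx)_i=c\quad(i\in S),\qquad x_i=0,\ \ (A\xx)_i\le c\quad(i\notin S)
\]
has a solution $(\xx,c,\delta)$ with $\delta>0$. For a strict NE, replace the last $c$ by $c-\delta$. Linear programming decides both questions.

It remains to show that, for a fitness matrix, a fixed point $\rr$ with support $S$ is linearly stable if and only if it is Nash stable. (This is Lemma 5.5 of~\cite{MPPY}, and we shorten their argument.) The eigenvalues $\lambda_i$ of Lemma~\ref{lem.jac} are positive, and they are all at most $1$ exactly when $\rr$ is a NE. On $H_S$ we have $J^{\rr}=I+M$, where $M_{ij}=r_iA_{ij}/\pi(\rr)$ for $i,j\in S$. The matrix $M$ is nonnegative with column sums $1$, so its eigenvalues have modulus at most $1$. For the inner product $\langle\ww,\zz\rangle=\sum_{i\in S}w_iz_i/r_i$ on $H_S$,
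\[
\langle\ww,M\zz\rangle=\ww^TA\zz/\pi(\rr).
\]
So $M$ is self-adjoint on $H_S$, and its eigenvalues $\mu$ there lie in $[-1,1]$. They all satisfy $|1+\mu|\le1$ exactly when they are all nonpositive, that is, when $\zz^TA\zz\le0$ on $H_S$.
\end{proof}

\section{Proofs for Section \ref{sec.hard} (Hardness)}\label{app.hard}

\subsection{Proof of Lemma \ref{lem.yes}}
\begin{proof}
Let $S$ be a maximum clique, of size $m\ge k\ge2$. It contains vertex $n$. Let $\pp$ be uniform on $S$. Every vertex outside $S$ has a non-neighbor in $S$, so
\[
(A\pp)_i=3-\tfrac1m\quad(i\in S),\qquad
(A\pp)_i\le3-\tfrac2m\quad(i\in[n]\setminus S),\qquad
(A\pp)_0=\theta<3-\tfrac1m .
\]
Thus $\pp$ is a strict NE with $\pi(\pp)=3-\frac1m$. For $\zz\in H_S$ and $i\in S$ we have $(A\zz)_i=3\sum_jz_j-z_i=-z_i$. Hence $\zz^TA\zz=-\sum_iz_i^2$, and $\pp$ is strict Nash stable, so also Nash stable.

By Lemma~\ref{lem.jac}, $J^{\pp}$ acts on $H_S$ as multiplication by $1-\frac1{3m-1}$, and its other eigenvalues $\lambda_i$ also lie in $(0,1)$. So $\pp$ is linearly stable. By Fact~\ref{fact.lin} it is asymptotically stable, stable, and in $\CL$.
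\end{proof}

\subsection{Proof of Lemma \ref{lem.ms}}
\begin{proof}
Let $\yy$ maximize $\yy^TB\yy$ over $\Delta_n$, and let $S$ be its support. Suppose that distinct $i,j\in S$ are non-adjacent. For small $\epsilon>0$, both points $\yy\pm\epsilon(\ee_i-\ee_j)$ lie in $\Delta_n$. The average of their values is $\yy^TB\yy+\epsilon^2(B_{ii}+B_{jj}-2B_{ij})=\yy^TB\yy+2\epsilon^2$, a contradiction. So $S$ is a clique, $|S|\le k-1$, and by Cauchy--Schwarz
\[
\yy^TB\yy=3-\sum_{i\in S}y_i^2\le3-\frac1{|S|}\le\beta.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem.no}}
\begin{proof}
Write any $\xx\in\Delta\setminus\{\ee_0\}$ as $(s,(1-s)\yy)$ with $0\le s<1$ and $\yy\in\Delta_n$. The fitness of allele $0$ and the average fitness of the other alleles are
\[
u=(A\xx)_0=3s+\theta(1-s),\qquad
v=\sum_{i\in[n]}y_i(A\xx)_i=\theta s+(\yy^TB\yy)(1-s).
\]
Let $\rho=\max\{\theta/3,\ \beta/\theta\}<1$. Comparing term by term and using Lemma~\ref{lem.ms}, we get $v\le\rho u$. Therefore
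\begin{equation}\label{eq.invade}
\pi(\xx)=su+(1-s)v<u=(A\xx)_0 .
\end{equation}
If $s>0$, then the next frequency $s'=su/\pi(\xx)$ of allele $0$ lies in $(0,1)$ and satisfies
\begin{equation}\label{eq.odds}
\frac{1-s'}{s'}=\frac vu\cdot\frac{1-s}{s}\le\rho\,\frac{1-s}{s}.
\end{equation}
Iterating, we see that every trajectory starting with $x_0>0$ converges to $\ee_0$.

Now let $\rr\ne\ee_0$ be a fixed point. The points with $x_0>0$ are dense in $\Delta$, so $\rr$ is neither stable nor asymptotically stable. They have probability one, so $\rr\notin\CL$. By~\eqref{eq.invade}, $\rr$ is not a NE, so it is neither Nash stable nor strict Nash stable. Finally, since $\rr$ is fixed, \eqref{eq.invade} forces $r_0=0$. Then $\lambda_0>1$ is an eigenvalue of $J^{\rr}$ by Lemma~\ref{lem.jac}, so $\rr$ is not linearly stable.
\end{proof}

\end{document}
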